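# The Privacy-Aware Beauty Contest by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

In the privacy-aware Keynesian Beauty Contest of Elzayn and Schutzman, agents want to guess a state, match one another, and keep an observer from learning their signals. The main theorem on this game gives an equilibrium in which everyone plays the privacy-free linear action plus independent noise. We give a short proof, consisting of one completed square and one identity for each privacy measure, precision and entropy. It treats finitely many agents and a continuum together, for any privacy weight $\beta<1$. Like the original proof, it assumes that the privacy term depends on a strategy only through its noise distribution. One further lemma extends it to exact Bayesian posteriors computed at the equilibrium weights.

The assumption cannot simply be dropped. If the observer conditions on the whole rule actually used, as the theorem's wording suggests, the statement is false whenever agents care about the state and $0<\beta<1$. In that case we construct an equilibrium with a strictly smaller weight on the private signal.

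## 1 Introduction

An action taken on private information is also evidence about that information. A forecaster who publishes her best estimate may disclose what she knows, and if this worries her she has a reason to publish something less accurate. When forecasters also want to agree with one another, the amount each conceals must be determined in equilibrium.

Elzayn and Schutzman [4] study this question in the Keynesian Beauty Contest. Their main theorem says that privacy leaves the equilibrium weights on the signals unchanged and only adds noise. Their proof derives a first order condition for the original game, matches coefficients, reduces to mean-zero noise, separates the utility, derives a second pair of first order conditions, and invokes the maximum entropy property of the Gaussian. Most steps have a separate version for a continuum of agents. We know of no other proof.

In this work, we compute directly what a player loses by deviating. The loss is a sum of two terms, each visibly nonnegative.

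### 1.1 Our results

Our main result, Theorem 1, is the equilibrium theorem of [4] for $0\le\beta<1$. Part (a) uses the privacy formulas from the proof in [4], which depend only on the noise distribution. Its whole proof is Lemma 1 and Section 3.2. It allows a player to change the deterministic part of her action arbitrarily and, at the same time, to switch to any noise of finite variance. It uses no derivatives, needs no reduction to mean-zero noise, and finds the shape and variance of the noise in one step.

Part (b) replaces those formulas with the expected precision or entropy of an exact posterior. The observer takes the weights from the equilibrium and learns the noise distribution from the player. This case is not computed in [4], and it costs one more lemma.

The statement in [4] can also be read as letting the observer update on every change to a player's rule. We do not prove the theorem under that reading, because it is false there when agents care about the state and $0<\beta<1$ (Proposition 1). Theorem 2 gives an equilibrium of that game for the same parameters. Neither result is needed for Theorem 1.

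### 1.2 Related Work

#### 1.2.1 Economics

The underlying game comes from Morris and Shin [9], and its privacy-aware extension and the statement we reprove come from [4]. Reducing a quadratic Bayesian game to a prediction problem is a classical idea, going back to Radner's work on teams [10]; see Lambert, Martini and Ostrovsky [8] for a general treatment. The best response in Theorem 2 is the Gaussian test channel of rate-distortion theory [2]. This channel is familiar from rational inattention (Sims [11]), and Ui [12] studies the related problem of flexible information acquisition in beauty contests.

#### 1.2.2 Privacy and Information Theory

Our entropy identity is an instance of the Gibbs variational principle. The same principle produces Gaussian policies in entropy-regularized control and games [6, 13]. Farokhi and Sandberg [5] obtain Gaussian noise from a related trade-off between variance and Fisher information.

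Lemma 2 is the standard argument that Gaussian noise hides a Gaussian signal best [2, 3]. Akyol, Langbort and Başar [1] use such a reduction in a sender-receiver privacy game. They also note that invertible transformations of a message leave privacy unchanged, which is the fact behind Proposition 1. Kazıklı, Gezici and Yüksel [7] compare privacy games with and without commitment to a rule. These tools are all known, and our contribution is their application to the theorem of [4].

## 2 Framework and Model

### 2.1 The Keynesian Beauty Contest

There are $n\ge2$ players, or a continuum of them. Given a state $s$ and a parameter $\alpha\in[0,1]$, player $i$ chooses $\tilde\theta_i\in\mathbb R$ and earns
$$u_i=-\alpha(\tilde\theta_i-s)^2-(1-\alpha)(\tilde\theta_i-\bar\theta)^2,$$
where $\bar\theta$ is the average action. Let $m_i$ be the average action of the other players. Since $\tilde\theta_i-\bar\theta=(1-\frac1n)(\tilde\theta_i-m_i)$, we have
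$$u_i=-\alpha(\tilde\theta_i-s)^2-(c-\alpha)(\tilde\theta_i-m_i)^2,\qquad c=\alpha+(1-\alpha)\left(1-\tfrac1n\right)^2>0.\tag{1}$$
For the continuum, (1) holds with $c=1$, and we adopt the usual convention that independent mean-zero terms average to zero. The size of the population plays no further role.

### 2.2 Information Structure

Given the public signal $y$, the state is $s\sim\mathcal N(y,\sigma_y^2)$. Player $i$ sees $x_i=s+\varepsilon_i$, where the $\varepsilon_i\sim\mathcal N(0,\sigma_x^2)$ are independent of one another and of $s$. Both variances are positive.

We condition on $y$ throughout. Subtracting it from the state, signals and actions, **we take $y=0$**. The action $kx_i+(1-k)y$ then reads $kx_i$. Write $\mathbb E_i$ for expectation given $x_i$, and put
$$\sigma^2=\sigma_x^2+\sigma_y^2,\qquad \lambda=\frac{\sigma_y^2}{\sigma^2},\qquad \kappa=\frac{\alpha\sigma_y^2}{\alpha\sigma_y^2+c\,\sigma_x^2}.$$
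Then $x_i\sim\mathcal N(0,\sigma^2)$, and $\mathbb E_i[s]=\mathbb E_i[x_j]=\lambda x_i$ for $j\ne i$. Since $n^2c=(n-1)^2+\alpha(2n-1)$, this $\kappa$ is the weight in [4].

A *rule* for player $i$ is a square-integrable function of $x_i$ and a private random seed, the seed being independent of everything else.

**Lemma 1 (Completing the square).** *Suppose that every $j\ne i$ plays $kx_j+\eta_j$, with independent mean-zero noise of finite variance. Then any rule of player $i$ earns*
$$\mathbb E_i[u_i]=C_i-c\,\mathbb E_i\big[(\tilde\theta_i-b(k)x_i)^2\big],\qquad b(k)=\frac{\lambda\,(\alpha+(c-\alpha)k)}{c},$$
*where $C_i$ does not depend on her rule. Moreover, $b(\kappa)=\kappa$.*

*Proof.* By (1), $u_i$ equals $-c\tilde\theta_i^2+2\tilde\theta_i\big(\alpha s+(c-\alpha)m_i\big)$ plus terms not involving $\tilde\theta_i$. Given $x_i$, the action is independent of $(s,m_i)$, and
$$\mathbb E_i[\alpha s+(c-\alpha)m_i]=\lambda(\alpha+(c-\alpha)k)x_i=c\,b(k)x_i.$$
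Take expectations and complete the square. Finally, $b(k)=k$ rearranges to $\alpha\sigma_y^2=k(\alpha\sigma_y^2+c\sigma_x^2)$. ∎

In particular, $\kappa x_i$ is the symmetric linear equilibrium of the game without privacy.

### 2.3 Privacy-Awareness

A privacy-aware player earns
$$v_i=(1-\beta)u_i+\beta\rho,$$
where $\rho$ measures how well her signal is hidden. For $\beta=0$ the second term is absent. The two measures in [4] score a distribution $\gamma$ by
$$S(\gamma)=-\frac1{\operatorname{Var}\gamma}\quad\text{(precision)}\qquad\text{or}\qquad S(\gamma)=h(\gamma)\quad\text{(entropy)}.$$
Here $h$ is differential entropy in natural logarithms. The precision score of a point mass is $-\infty$, as is the entropy of a distribution without a density. The minus sign on precision follows the proof in [4] and makes privacy desirable.

We use one standard fact about the relative entropy $D(P\|Q)=\int\log\frac{dP}{dQ}\,dP$, which is $+\infty$ when $P$ has no density with respect to $Q$.

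**Fact 1 (Gibbs' inequality [2]).** *For probability distributions $P$ and $Q$, we have $D(P\|Q)\ge0$, with equality if and only if $P=Q$.*

## 3 The Extended Game

### 3.1 Defining the Extended Game

As in [4], a *noisy strategy* is a rule $\tilde\theta_i=\theta_i(x_i)+\eta_i$, with $\eta_i$ drawn independently from a distribution $H$ of the player's choosing. The function $\theta_i$ need not be linear, and $H$ may have any mean and any finite variance.

The observer is another player $j$. He sees $\tilde\theta_i$ and has side information $Z$. The displayed definitions in [4] take $Z=(x_j,s)$, while the accompanying prose takes $Z=x_j$, and we allow either. Given $Z$, the signal $x_i$ is Gaussian with a constant precision $\tau\ge1/\sigma^2$, namely $1/\sigma_x^2$ or $1/((1+\lambda)\sigma_x^2)$, respectively.

It remains to say how $\rho$ responds to a deviation. The text of [4] suggests three answers.

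**Definition 1 (Privacy conventions).**

- **(a) Noise.** $\rho=S(H)$. These are the formulas used to prove the theorem in [4] (see the proof of Corollaries 3 and 4 there). They score the posterior of an observer with a flat prior on the deterministic part of the action.
- **(b) Posterior at the equilibrium weight.** $\rho$ is the expected score of the posterior of $x_i$ given $Z$ and $\kappa x_i+\eta_i$, where $\eta_i\sim H$. This is our formalization of Definitions 2 and 3 of [4], whose observer knows the equilibrium profile and $H$.
- **(c) Posterior under the actual rule.** $\rho$ is the expected score of the posterior of $x_i$ given $Z$ and $\tilde\theta_i$, computed from the rule that player $i$ actually uses.

Under (a) and (b), the privacy term is a function $\rho(H)$ of the noise distribution alone. We treat (c) in Section 4. For $\beta<1$, put
$$r=\frac{\beta}{(1-\beta)c}.$$

**Theorem 1 (Noisy equilibrium).** *Let $\alpha\in[0,1]$ and $\beta\in[0,1)$, with $n\ge2$ players or a continuum. Under convention (a) or (b), and for either privacy measure, it is a Nash equilibrium for every player to choose*
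$$\tilde\theta_i=\kappa x_i+(1-\kappa)y+\eta_i,\qquad \eta_i\sim\mathcal N(0,\nu^*)\ \text{ independently},$$
*where $\nu^*$ is given below. No player gains, at any value of her signal, from any other noisy strategy.*

| | Precision | Entropy |
|---|---|---|
| (a) | $\sqrt r$ | $r/2$ |
| (b) | $\kappa\sqrt r$ | the nonnegative root of $\nu(\kappa^2+\tau\nu)=r\kappa^2/2$ |

*Under (a) with precision, any mean-zero distribution of variance $\sqrt r$ may replace the Gaussian.*

### 3.2 Solving the Extended Game

*Proof of Theorem 1(a).* For $\beta=0$ this is Lemma 1, so assume $r>0$. Let the others follow the stated profile, and let player $i$ use $\theta_i$ and $H$, where $H$ has mean $\mu$ and variance $\nu$. By Lemma 1, $\mathbb E_i[v_i]=(1-\beta)(C_i-cL)$, where
$$L=(\theta_i(x_i)+\mu-\kappa x_i)^2+\big[\nu-r\rho(H)\big].\tag{2}$$
The stated strategy makes the square vanish. For precision and entropy, respectively, the bracket equals
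$$\nu+\frac r\nu=\frac{(\nu-\sqrt r)^2}{\nu}+2\sqrt r,\tag{3}$$
$$\nu-r\,h(H)=r\,D\big(H\,\big\|\,\mathcal N(\mu,r/2)\big)-\frac r2\log(\pi r).\tag{4}$$
Identity (4) holds because $\mathcal N(\mu,r/2)$ has log-density $-\frac12\log(\pi r)-(t-\mu)^2/r$ at $t$. On each right-hand side, the second term is constant, and the first is nonnegative and vanishes for the stated noise. So the stated strategy minimizes $L$. ∎

The argument also identifies every best response. The mean action must be $\kappa x_i$, and the noise must have variance $\sqrt r$ (precision) or be Gaussian with variance $r/2$ (entropy).

This corrects the variances $\sqrt{c\beta/(1-\beta)}$ and $c\beta/(1-\beta)$ listed in Corollaries 3 and 4 of [4]. The factor $c$ belongs in the denominator, and the entropy value needs a factor $\frac12$. The main theorem of [4] does not specify these numbers.

The restriction $\beta<1$, implicit in those formulas, is necessary. At $\beta=1$, more noise always raises $S(H)$, so there is no best response.

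### 3.3 Exact Posteriors

Let $F(p)$ be the score of a Gaussian of precision $p$. Thus $F(p)=-p$ or $F(p)=\frac12\log(2\pi e/p)$, and $F(\infty)=-\infty$.

**Lemma 2 (Gaussian noise hides best).** *Write any rule as $\tilde\theta_i=\mu+\ell x_i+\xi$, where $\xi$ has mean zero and variance $\nu$ and is uncorrelated with $x_i$. Put $q=\ell^2/\nu\in[0,\infty]$, with $q=0$ if $\ell=0$. Then the expected score of the posterior of $x_i$ given $(Z,\tilde\theta_i)$ is at most $F(\tau+q)$. Equality holds if $\xi$ is independent Gaussian noise.*

*Proof.* The residual $w=x_i-\mathbb E[x_i\mid Z]$ has variance $1/\tau$. Its conditional mean given $x_i$ and the seed is a multiple of $x_i$, so $\mathbb E[w\xi]=0$.

The observer can compute $\ell w+\xi$. Multiplying this by $\ell/(\ell^2+\tau\nu)$, or by $0$ if $\ell=0$, estimates $w$ with mean squared error $1/(\tau+q)$. The posterior mean does at least as well, so the posterior variance $V$ satisfies $\mathbb E[V]\le1/(\tau+q)$.

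A distribution of variance $V$ has score at most $F(1/V)$. For precision this is an equality, and for entropy it is Fact 1 with $Q$ the Gaussian of the same mean and variance. Since $F(1/V)$ is increasing and concave in $V$, Jensen's inequality gives the bound. With independent Gaussian noise, the posterior is Gaussian with precision $\tau+q$. ∎

*Proof of Theorem 1(b).* Again assume $r>0$. Equation (2) still holds, so we need only minimize its bracket. If $\kappa=0$, then $\rho$ is constant and $\nu^*=0$ is optimal.

Otherwise, Lemma 2 shows that the bracket is at least $\nu-rF(\tau+\kappa^2/\nu)$, with equality for Gaussian $H$. For precision this is $\nu+r\kappa^2/\nu+r\tau$, which is least at $\kappa\sqrt r$. For entropy its derivative,
$$1-\frac{r\kappa^2}{2\nu(\kappa^2+\tau\nu)},$$
is increasing in $\nu$ and vanishes at $\nu^*$. ∎

## 4 Revealing the Whole Rule

The theorem in [4] is worded so that each player's entire mapping from signals to actions is revealed. Taken literally, this is convention (c). A player now commits to a rule and evaluates it by $\mathbb E[v_i]$, and her weight on $x_i$ affects her privacy. The separation in (2) fails, and so does the conclusion.

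**Proposition 1 (Shrinking is profitable).** *Let $\alpha>0$ and $0<\beta<1$. Under convention (c), for either measure, there is no equilibrium in which all players choose $\kappa x_i+(1-\kappa)y+\eta_i$ with i.i.d. noise of finite variance, independent of the state and signals.*

*Proof.* Let the noise have mean $\mu$ and variance $\nu$, and note that $\kappa>0$. If $\rho=-\infty$, as happens when $\nu=0$, then a constant action does better because its payoff is finite. So assume that $\rho$ is finite and $\nu>0$.

The computation in Lemma 1 shows that $\mathbb E[u_i]$ is a constant minus $c\,\mathbb E[(\tilde\theta_i-\kappa x_i-t)^2]$, where $t=(c-\alpha)\mu/c$. Let player $i$ switch to the linear noisy strategy
$$\mu+\zeta(\tilde\theta_i-\mu),\qquad \zeta=\frac{\kappa^2\sigma^2}{\kappa^2\sigma^2+\nu}\in(0,1).$$
The observer can invert this map, so his posterior is unchanged. But the mean squared distance from $\kappa x_i+t$ falls from $(\mu-t)^2+\nu$ to
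$$(\mu-t)^2+(1-\zeta)^2\kappa^2\sigma^2+\zeta^2\nu=(\mu-t)^2+\zeta\nu.\qquad∎$$

A linear equilibrium with Gaussian noise still exists once the weight is allowed to move. We defer the proof to the appendix.

**Theorem 2 (Equilibrium under full revelation).** *Let $\alpha>0$ and $0<\beta<1$. Under convention (c), for either measure, there are $k\in[0,\kappa)$ and $\nu\ge0$ such that*
$$\tilde\theta_i=kx_i+(1-k)y+\eta_i,\qquad \eta_i\sim\mathcal N(0,\nu)\ \text{ independently},$$
*is a Nash equilibrium against all rules. For precision, one may take*
$$k=\frac{\max\{\alpha\sigma_y^2-c\sqrt r,\ 0\}}{\alpha\sigma_y^2+c\,\sigma_x^2},\qquad \nu=k\sqrt r.$$

Thus, in this equilibrium, precision-minded agents with $c\sqrt r\ge\alpha\sigma_y^2$ add no noise and simply repeat the public signal.

## 5 Discussion and Future Directions

The equilibrium theorem of [4] has a short explanation. Against the proposed profile, a player faces a squared loss centered at her privacy-free action. If her privacy depends only on her noise, she keeps that center and chooses the noise separately. If the observer also responds to her weights, she shrinks her action toward the public signal.

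This distinction matters for the prices of privacy studied in [4]. Added independent noise averages out in a large sample, whereas extra weight on the public signal does not. A natural next step is to compute those prices for the equilibrium of Theorem 2. Another is to decide when that equilibrium is unique, which we have not addressed.

## A Omitted Proofs

*Proof of Theorem 2.* Let the other players use a weight $k\in[0,\kappa]$ and independent mean-zero noise, and put $b=b(k)>0$. Decompose player $i$'s rule as in Lemma 2. By Lemma 1, she minimizes
$$L=\mu^2+(b-\ell)^2\sigma^2+\nu-r\rho.$$
If $q=\infty$, then $L=\infty$. Otherwise, put $d=1/(\sigma^{-2}+q)\in(0,\sigma^2]$ and $\Delta=\tau-\sigma^{-2}\ge0$. Since $|\ell|=\sqrt{\nu q}$, the Cauchy–Schwarz inequality gives
$$b^2\le\big(|b-\ell|+\sqrt{\nu q}\big)^2\le\big((b-\ell)^2\sigma^2+\nu\big)\big(\sigma^{-2}+q\big).$$
Together with Lemma 2, this yields
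$$L\ge G_b(d):=b^2d-rF(\Delta+1/d).$$
For every $d\in(0,\sigma^2]$, the bound is attained by
$$\mu=0,\qquad \ell=b(1-d/\sigma^2),\qquad \xi\sim\mathcal N(0,b\ell d)\ \text{ independent}.\tag{5}$$
Indeed, this rule has $q=1/d-\sigma^{-2}$ and $(b-\ell)^2\sigma^2+\nu=b^2d$.

For precision and entropy, respectively,
$$G_b'(d)=b^2-\frac r{d^2}\qquad\text{and}\qquad G_b'(d)=b^2-\frac{r}{2d(1+\Delta d)}.$$
Each increases strictly from $-\infty$ to $b^2$ on $(0,\infty)$, so it has a unique zero, which is continuous in $b$. Let $d(b)$ be the smaller of that zero and $\sigma^2$. Then $d(b)$ minimizes $G_b$ on $(0,\sigma^2]$, and (5) with $d=d(b)$ is a best response among all rules.

The weight of this best response is
$$\ell(k)=b(k)\left(1-\frac{d(b(k))}{\sigma^2}\right).$$
It is continuous in $k$ and does not depend on the other players' noise. We have $\ell(0)\ge0$ and $\ell(\kappa)<b(\kappa)=\kappa$. By the intermediate value theorem, $\ell(k)=k$ for some $k\in[0,\kappa)$, and the corresponding rule (5) is a symmetric equilibrium.

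For precision, $d(b)=\min\{\sqrt r/b,\ \sigma^2\}$. The fixed-point equation therefore becomes
$$c\sigma^2k=\max\{\alpha\sigma_y^2+(c-\alpha)\sigma_y^2k-c\sqrt r,\ 0\},$$
which the stated $k$ solves. If $k>0$, then $b\,d(b)=\sqrt r$, so (5) gives $\nu=k\sqrt r$. If $k=0$, then (5) gives $\nu=0$. ∎
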